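# Stall-Free Streaming under Hard Constraints: A Prime Number Law for the Playback Buffer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much playback buffer eliminates outages in the streaming model of Singh and Kumar, when the links are reliable and only a fixed number of clients can be served in each slot. Client $n$ plays a packet for an integer number $T_n\le T$ of slots. If the channel constraint need only hold on average, a buffer of one packet suffices. A hard constraint calls for additional room, which we call *headroom*. The classical guarantees ask for headroom linear in $T_n$.

Consider one channel, a common headroom, and start times chosen by the access point. We show that at every fixed load in $(0,1)$ the worst-case headroom is asymptotic to $T/\log T$, the number of primes up to $T$. At full load its order is $\frac{T}{\log T}\log_3T\,\log_4T\cdots$, where $\log_j$ is the $j$-fold iterated logarithm. A single formula gives the order at all loads in between.

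We also obtain sharp asymptotics for two decentralized variants. With $M$ channels and fixed spare capacity $\delta>0$, a client that sizes its buffer from its own $T_n$ needs headroom $(1+o(1))T_n/(\delta\log T_n)$. With one channel, fixed load $\rho\in(0,1)$, and independent uniform start times, the worst-case common headroom is asymptotic in probability to $2T\log\log T/(\theta\log T)$, where $\theta>0$ solves $\rho(e^\theta-1)=\theta$.

## I. Introduction

An access point (AP) that streams video to many clients can serve only a few of them at once. Singh and Kumar [1], [2] model this with clients that have different packet durations and finite buffers, and that accept a packet only if all of it fits. They solve the problem under an average constraint, where it separates across clients. For the hard constraint of $M$ transmissions per slot they propose index policies.

How much buffer does the hard constraint cost? The question is already nontrivial for reliable links. Under the average constraint, each client can be refilled just as it runs dry. Under the hard constraint, clients that run dry together must be served early, and they need room for the early packets. The AP can stagger the clients, but clients with different packet durations drift relative to one another. We show that the room needed is governed by the distribution of the primes.

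### A. Past Works

A client is a periodic task with unit jobs, a free offset, and a relative deadline set by its buffer. Classical results [3], [4] show that headroom $T_n-1$ suffices up to full load. On one channel at load $\rho$, about $\rho T_n$ suffices [5]. These bounds hold for all offsets. To our knowledge, no general sublinear bound was known even when the offsets can be chosen.

Goossens [6] studies the choice of offsets, and uses the Chinese Remainder Theorem (CRT) to identify equivalent choices. Deciding whether zero headroom suffices is NP-hard [7]. Jitter can be reduced by altering the periods [8], and pinwheel schedules control the gaps between services very tightly [9]. Here the playback rates are fixed and deviations accumulate. Inventory staggering [10] also chooses offsets, with the aim of approximating the least peak storage. For random offsets, Hajek [11] analyzes the maximum backlog with a common period, and [12] bounds the burstiness of heterogeneous flows by grouping them.

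We borrow two number-theoretic ideas. Alon, Dębski, Grytczuk and Przybyło [13] pack finite arithmetic progressions by grouping the differences according to a large prime factor, and use prime differences as the obstruction. Products of rapidly decreasing primes, and the iterated logarithms that count them, come from the work of Bleicher and Erdős [14] on subsums of the harmonic series. Bettin, Grenié, Molteni and Sanna [15] sharpen that work through an integral recursion similar to ours.

### B. Challenges

A schedule must avoid outages forever, and the pattern of deadlines may repeat only after $e^{(1+o(1))T}$ slots. Random offsets and a union bound over all these slots give only linear headroom. Moreover, many clients may share a packet duration, and near full load there is almost no capacity with which to round the durations.

### C. Our Contribution

We put a price on spare capacity and decompose the priced problem over the largest prime factors of the durations. Each subproblem is a small copy of the original. A matching lower bound follows by showing that the deadlines of certain clients can be brought close together, whatever their offsets. This gives three results.

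1. For one channel, Theorem 1 gives the order of the worst-case common headroom, uniformly over loads bounded away from zero. It gives the leading constant as well, except very near full load.
2. For $M$ channels with fixed spare capacity, Theorem 2 gives the asymptotically best rule by which clients can size their own buffers.
3. For one channel at a fixed load below one, Theorem 3 shows that uncoordinated start times cost a factor $(2/\theta)\log\log T$.

All results are asymptotic in the packet duration. The upper bounds assume reliable links and a fixed video quality.

## II. System Description

*Clients.* There are $N$ clients, which we call a *population*. Client $n$ plays each packet for $T_n\ge1$ slots, its *period*. Its buffer holds $B_n=T_n+h_n$ slots of video, where the integer $h_n\geq0$ is its *headroom*. The *load* is $\lambda=\sum_n1/T_n$.

*Dynamics.* Let $l_n(t)$ be the buffered play time. In each slot the AP serves at most $M$ clients. As in [1], client $n$ can accept a packet only if $l_n(t)\le h_n+1$. Transmissions succeed, so
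$$l_n(t+1)=(l_n(t)-1)^++T_n\mathbf 1\{n\text{ is served in slot }t\}.$$
An *outage* occurs when $l_n(t)=0$. The system is *stall-free* if some schedule has a long-run outage fraction of zero.

*Notation.* The letters $p,q$ denote primes, $\pi(x)$ counts the primes up to $x$, and $\|y\|$ is the distance from $y$ to $\mathbb Z$. We abbreviate $v=\log_2x=\log\log x$. We use $\pi(x)=(1+O(1/\log x))x/\log x$, Mertens' estimates, and $\prod_{p\le x}p\le4^x$.

## III. Problem Formulation

In a run without outages, $t+l_n(t)-1$ is the last slot in which client $n$ can next be served. It advances by $T_n$ at each service and is otherwise constant. It therefore runs through a progression $a_n+T_n\mathbb Z$ of *deadlines*, whose offset $a_n$ we call the *phase*. The service for deadline $d$ occurs in the *window* $[d-h_n,d]$. Hence the phases must satisfy
$$\text{every set $W$ of consecutive slots contains at most $M|W|$ windows.}\tag{1}$$

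**Lemma 1.** If the system is stall-free, some integer phases satisfy (1). Conversely, suppose that integer phases satisfy (1), and that either $M=1$ or $h_n<T_n$ for all $n$. Then there is a periodic outage-free run with these phases. Moreover, from every initial state some schedule has only finitely many outages.

*Proof.* A stall-free system has an outage-free stretch longer than its number of states. It thus has an outage-free cycle, whose phases satisfy (1).

Conversely, by Hall's theorem any finite family of windows can be assigned slots, with at most $M$ windows per slot. The extra hypothesis ensures that each client receives distinct slots. Its windows have equal length, so by swapping we may put its slots in deadline order. This yields arbitrarily long outage-free runs, and hence a cycle.

To enter a cycle, first subtract a constant from each $l_n$ so that its minimum over the cycle is $1$. The result is still an outage-free cycle. Let all buffers drain. Then follow this cycle, omitting client $n$ until the cycle first serves it at level $1$. That service takes the client from $0$ to $T_n$, after which it agrees with the cycle. ∎

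Let $A(I)$ count the deadlines in an interval $I$, with multiplicity. For $M=1$, the least common headroom allowed by (1) is
$$h(a)=\sup_I\,\big(A(I)-|I|\big),$$
where $I$ ranges over sets of consecutive slots. Our main object is
$$H(T,\delta)=\max\Big\{\min_a h(a):\ \text{all }T_n\le T,\ \ \lambda\le1-\delta\Big\}.$$

## IV. The Priced Problem

We now allow real phases and arbitrary loads. For $\sigma,r\ge0$, call phases *$(\sigma,r)$-regular* if
$$A(I)\le(\lambda+r)|I|+\sigma\quad\text{for all real intervals }I=[t,t').$$
We use three immediate facts.

- Under a union of populations, the parameters $(\sigma,r)$ add.
- Multiplying all periods and phases by $p$ changes $(\sigma,r)$ to $(\sigma,r/p)$.
- Rounding the phases down preserves $A(I)$ when $I$ has integer endpoints. Thus $\lambda+r\le1$ gives integer phases with $h(a)\le\sigma$.

Fix a price $\mu\in(0,\infty]$. For real $x\geq1$, define
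$$E_\mu(x)=\sup_{\text{periods}\,\le x}\ \inf\{\sigma+\mu xr:\ \text{there are $(\sigma,r)$-regular phases}\},$$
where $\mu=\infty$ forces $r=0$. This function is nondecreasing and at least $1$.

**Lemma 2.** A population with periods at most $x$ has phases that are both $(1,x)$-regular and $(x^2,0)$-regular. Hence $E_\mu(x)\le\min\{1+\mu x^2,\,x^2\}$.

*Proof.* Split the clients of each period $m$ into batches of size $m$, at most one of which is incomplete. The total number of batches is $K\le\lambda+x$. Give the clients in batch $j$ the phases $j/K,\ j/K+1,\dots$. All deadlines are then distinct points of $K^{-1}\mathbb Z$, so $A(I)\le K|I|+1$.

For the second claim, complete the batches with fictitious clients. The load becomes $K$, and the same bound holds. A fictitious client of period $m$ has at least $|I|/m-1$ deadlines in $I$. Removing these clients gives $A(I)\le\lambda|I|+1+\sum_{m\le x}(m-1)\le\lambda|I|+x^2$. ∎

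**Lemma 3.** Let $x$ be large and $Y=v^2\log x$. A population whose periods are at most $x$ and have no prime factor above $x/Y$ has $(\sigma,0)$-regular phases with $\sigma\ll x/(v\log x)$.

*Proof.* First consider any population with $s$ distinct periods, whose least common multiple is $L$. Its complete batches can be made $(1,0)$-regular as in Lemma 2. There remain $k_m<m$ clients of each period $m$. Space them equally, with deadlines at the times when
$$\xi_m(t)=k_mt/m+U_m$$
is an integer. Here the $U_m$ are independent and uniform on $[0,1)$.

Put $G(t)=\sum_{m:k_m>0}(\lceil\xi_m(t)\rceil-\xi_m(t)-\frac12)$. The number of these deadlines in $[t,t')$ exceeds its mean by $G(t')-G(t)$. The function $G$ has period $L$, and $G(t)+st$ is nondecreasing. So $\sup|G|$ exceeds the maximum over the $sL$ points of $s^{-1}\mathbb Z\cap[0,L)$ by at most $1$.

Hoeffding's inequality gives $\mathbb P(|G(t)|>b)\le2e^{-2b^2/s}$. A union bound therefore yields $(\sigma,0)$-regular phases with
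$$\sigma\le3+2\sqrt{s\log(2sL)}.\tag{2}$$

For each $y=2^iY<\log^4x$, $i\geq 0$, apply (2) to the periods whose largest prime factor lies in $(x/2y,x/y]$. For this class,
$$s\le2y\,\pi(x/y)\ll x/\log x,\qquad \log L\le\pi(x/y)\log x\ll x/y.$$
These classes contribute $O(x/\sqrt{Y\log x})$ in total. The remaining periods have $s\le x$ and $\log L\ll x/\log^4x$, and contribute $O(x/\log^2x)$. ∎

For a nondecreasing function $F:[1,\infty)\to[1,\infty)$, put $\Gamma_F(X)=\int_1^XF(y)y^{-2}dy$ and
$$F^+(x)=\frac{e^{1/\sqrt v}\,x}{\log x}\,\Gamma_F(v^3\log x),\qquad F^-(x)=\frac{e^{-1/\sqrt v}\,x}{\log x}\,\Gamma_F(\tfrac13\log x).$$

**Lemma 4.** For every $\mu$, and every $x$ above an absolute constant, $E_\mu(x)\le E_\mu^+(x)$.

*Proof.* Write $E=E_\mu$. A period at most $x$ has at most one prime factor $p>x/Y$. Group the periods by this prime. Dividing a group by $p$ gives a population with periods at most $x/p$. Its cost $\sigma+\mu(x/p)r$ is exactly the cost $\sigma+\mu x(r/p)$ after multiplying back. With Lemma 3, this gives
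$$E(x)\le\sum_{x/Y<p\le x}E(x/p)+O\Big(\frac{x}{v\log x}\Big).$$

For $0\le s<E(Y)$, let $y_s=\inf\{y\ge1:E(y)>s\}\le Y$. The sum is at most
$$\int_0^{E(Y)}\pi(x/y_s)\,ds=\Big(1+O\Big(\frac v{\log x}\Big)\Big)\frac x{\log x}\int_0^{E(Y)}\frac{ds}{y_s}.$$
The last integral equals $\Gamma_E(Y)+E(Y)/Y$. By monotonicity, this is at most $\Gamma_E(vY)/(1-1/v)$. Since $\Gamma_E(vY)\ge\frac12$, we obtain $E(x)\le(1+O(1/v))\frac x{\log x}\Gamma_E(vY)$, which suffices. ∎

## V. Solving the Recursion

For $w\ge1$, define $J_w$ step by step from
$$J_w(u)=1\quad(u\le w),\qquad J_w(u)=1+\int_w^uJ_w(\log s)\,ds\quad(u>w).$$
Let $\Pi(u)=1$ for $u\le1$, and $\Pi(u)=u\,\Pi(\log u)$ for $u>1$. Set
$$\Psi_w(x)=\frac x{\log x}J_w(\log_3x),\qquad \Phi(x)=\frac x{\log x}\Pi(\log_3x).$$
Thus $\Phi(x)=\frac{x}{\log x}\log_3x\log_4x\cdots$, where only the iterated logarithms exceeding $1$ are retained. By induction, $\Pi(u)\le u^2$ for $u\ge1$. In particular, $\Phi(x)=x/(\log x)^{1+o(1)}$.

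**Lemma 5.** The function $J_w$ is nondecreasing, and:

(a) $J_w(u+\varepsilon)\le e^\varepsilon J_w(u)$ for $\varepsilon\ge0$;

(b) $J_w\le J_{w'}\le e^{w-w'}J_w$ for $1\le w'\le w$;

(c) $\Pi\ll J_1\le\Pi$.

Consequently, $\Psi_w\le\Phi\ll e^w\Psi_w$.

*Proof.* For $u>w$ we have $0\le J_w'(u)=J_w(\log u)\le J_w(u)$. This gives monotonicity and (a). Part (b) holds for $u\le w$ by (a), and propagates through the integral equation.

For (c), write $J=J_1$. The upper bound follows from $J(u)\le uJ(\log u)$ for $u\ge1$. For $u\ge2$, integrating over $[u/2,u]$ and using (a) gives $J(u)\ge\frac u4J(\log u)$. Hence $J'(u)/J(u)\le4/u$. For large $u$, integrating over $[u/\log u,u]$ now gives
$$J(u)\ge\Big(1-O\Big(\frac{\log_2u}{\log u}\Big)\Big)uJ(\log u).$$
Iterate until the argument falls below a fixed constant. The errors have a bounded sum along the iterated logarithms, so $J\gg\Pi$. ∎

**Lemma 6.** Let $w$ exceed a sufficiently large absolute constant, and let $z=\exp\exp w$. Let $F:[1,\infty)\to[1,\infty)$ be nondecreasing.

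(a) If $F\le F^+$ on $[z,\infty)$, then $F^+\le e^{4/\sqrt w}\,\Gamma_F(z)\,\Psi_w$ there.

(b) If $F\ge F^-$ on $[z,\infty)$, then $F^-\ge e^{-5/\sqrt w}\,\Psi_w$ there.

*Proof.* Put $K(u)=\Gamma_F(\exp\exp u)$. Then $K'(v)=F(x)\log x/x$ almost everywhere, where $x=\exp\exp v$. Let $w_i=4^iw$. For $v\in[w_i,w_{i+1}]$,
$$\log v-v^{-1/2}\le\log_2(\tfrac13\log x)\le\log_2(v^3\log x)\le\log v+v^{-1/2}\le w_i.\tag{3}$$

For (a), set $c_0=\Gamma_F(z)$ and $c_{i+1}=c_ie^{2/\sqrt{w_i}}$. We claim that $K\le c_iJ_w$ up to $w_i$. This holds for $i=0$. Given the claim for $i$, (3) and Lemma 5(a) yield
$$K'(v)\le F^+(x)\frac{\log x}x\le c_{i+1}J_w(\log v)\qquad(w_i\le v\le w_{i+1}).\tag{4}$$
Integration from $w_i$ proves the claim for $i+1$. Since $c_i\le c_0e^{4/\sqrt w}$, the second inequality in (4) proves (a).

For (b), only arguments $u\ge\log(w-\log3)$ of $K$ occur. For these, $K(u)\ge1-3e^{-w}\ge e^{-1/\sqrt w}$, because $F\ge1$. Repeat the induction with the inequalities reversed, using $c_0=e^{-1/\sqrt w}$ and $c_{i+1}=c_ie^{-2/\sqrt{w_i}}$. ∎

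Apply Lemmas 2, 4 and 6(a) with $\mu=\infty$ and a fixed large $w$. We obtain
$$E_\infty(x)\ll\Phi(x).\tag{5}$$

## VI. Clients That Cannot Be Staggered

For $\zeta\ge2$, a *$\zeta$-chain* is a product of primes $p_1\cdots p_k$, with $k\ge1$, such that
$$p_{i+1}\le\tfrac12\log p_i\quad(1\le i<k),\qquad p_k>\zeta.$$
Integers of this kind were introduced in [14]. Chains can share prime factors, so their deadlines need not coincide. They can nevertheless be nearly aligned.

**Lemma 7.** Let $\mathcal C$ be a finite set of $\zeta$-chains, none dividing another. For any real phases $(a_m)_{m\in\mathcal C}$ there is an integer $t$ with
$$\|(t-a_m)/m\|\le2/\zeta\qquad\text{for all }m\in\mathcal C.$$

*Proof.* Define $\eta(p)=1/(2p)$. For a chain $pd$ with largest prime $p$ and $d>1$, define $\eta(pd)=\eta(d)+1/(2d)$. Summing a geometric series gives $\eta(p_1\cdots p_k)\le3/(2p_k)<2/\zeta$.

We prove the bound with $\eta(m)$ in place of $2/\zeta$, by induction on the largest prime $p$ that occurs. The empty set is trivial. By induction, some integer $t'$ works for all members not divisible by $p$. Let $\mathcal D=\{d:pd\in\mathcal C\}$.

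If $\mathcal D=\{1\}$, let $t''$ be an integer nearest to $a_p$. Otherwise $\mathcal D$ is a set of chains, none dividing another, whose least common multiple satisfies
$$L\le4^{\frac12\log p}\le p.$$
By induction there is an integer $s$ with $\|(s-a_{pd}/p)/d\|\le\eta(d)$ for all $d\in\mathcal D$. Choose $t''\equiv t'\pmod L$ with $|t''-ps|\le L/2$. Then
$$\Big\|\frac{t''-a_{pd}}{pd}\Big\|\le\eta(d)+\frac{L}{2pd}\le\eta(pd).$$

In either case, use the CRT to choose $t\equiv t''\pmod p$ and $t\equiv t'$ modulo every smaller prime. Chains are squarefree. Hence $t\equiv t''$ modulo each member divisible by $p$, and $t\equiv t'$ modulo each other member. ∎

## VII. Solution of the Headroom Problem

**Theorem 1.** Let $M=1$ and fix $\delta_0<1$. For $0\le\delta\le\delta_0$, put
$$z=\max\{e^e,\ \delta T/\Phi(T)\},\qquad w=\log\log z.$$
For all sufficiently large $T$, uniformly in $\delta$,
$$H(T,\delta)\asymp\frac T{\log T}\,J_w(\log_3T).$$
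The ratio of the two sides tends to $1$ whenever $z\to\infty$.

*Proof.* Note that $z\le\log T$ for large $T$. In this proof, $o(1)$ refers to $z\to\infty$.

*Upper bound.* If $z$ is bounded, (5) and Lemma 5 give $H\le E_\infty(T)\ll\Phi(T)\ll\Psi_w(T)$.

For large $z$, take $z'=z/\log z$ and the price $\mu=\sqrt{\log z}/z$. Lemma 2 gives
$$\Gamma_{E_\mu}(z')\le1+\mu z'=1+o(1).$$
Also $\log_2z'=w-o(1)$. Lemmas 4, 6(a) and 5(b) therefore give $E_\mu(T)\le(1+o(1))\Psi_w(T)$. So every population has $(\sigma,r)$-regular phases with
$$\sigma\le(1+o(1))\Psi_w(T),\qquad r\le\frac{2\Phi(T)}{\mu T}=\frac{2\delta}{\sqrt{\log z}}\le\delta.$$
When $\lambda\le1-\delta$, rounding these phases gives $h(a)\le\sigma$.

*Lower bound.* We use only that $z$ is large, that $z\le\log T$, and that $\delta\le z\Phi(T)/T$. The case of bounded $z$ then follows by replacing $z$ with a large constant and applying Lemma 5(b).

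Put $\zeta=z\log^2z$. Let $R(x)$ count the integers up to $x$ that are $1$ or $\zeta$-chains. Suppose $x\ge\zeta\log\zeta$, and let $d\le\frac13\log x$ be $1$ or a chain. Every prime with
$$\max\{\zeta,x^{2/3}\}<p\le x/d$$
gives a chain $pd\le x$, and distinct pairs $(p,d)$ give distinct chains.

The lower limit for $p$ is $O(x/(d\log x))$. For $d=1$ this follows from $x\ge\zeta\log\zeta$. For $d>1$ it follows from $\zeta<d\le\log x$. There are thus $(1+O(v/\log x))\,x/(d\log x)$ such primes. Since $\sum_d1/d\ge\Gamma_R(\frac13\log x)$, we conclude that $R\ge R^-$ on $[\zeta\log\zeta,\infty)$.

At $x=T$, requiring also $pd>T/\sqrt\zeta$ removes only a fraction $O(\zeta^{-1/2})$ of these primes. Moreover, $\log_2(\zeta\log\zeta)=w+o(1)$. Lemmas 6(b) and 5(b) thus provide a set $\mathcal C$ of chains in $(T/\sqrt\zeta,T]$ with
$$(1-o(1))\Psi_w(T)\le|\mathcal C|\le\Psi_w(T),$$
after discarding any surplus. No member divides another, since the quotient would exceed $\zeta$.

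Take one client for each period in $\mathcal C$. Their load satisfies
$$\lambda_{\mathcal C}\le|\mathcal C|\sqrt\zeta/T\le\Phi(T)\sqrt\zeta/T<1-\delta_0$$
for large $T$. Let $Q$ be the power of two in $(T/2,T]$. Add as many clients of period $Q$ as the load bound allows. Their load is at least $1-\delta-\lambda_{\mathcal C}-2/T$.

Now fix any integer phases. By Lemma 7, some interval $I$ of $\ell\le5T/\zeta$ slots contains a deadline of every chain client. This remains true when $I$ is translated by multiples of the odd number $\operatorname{lcm}\mathcal C$. These translations cover all residues modulo $Q$. One of them therefore contains at least the average number of deadlines of the added clients. For this translate,
$$A(I)-\ell\ge|\mathcal C|-(\delta+\lambda_{\mathcal C}+2/T)\ell\ge\Big(1-\frac5{\sqrt\zeta}\Big)|\mathcal C|-\frac{5\Phi(T)}{\log^2z}-\frac{10}\zeta.$$
Lemma 5 gives $\Phi(T)\ll\Psi_w(T)\log z$. The right side is therefore $(1-o(1))\Psi_w(T)$. ∎

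**Corollary 1.** For $M=1$, as $T\to\infty$:

| Spare capacity | Worst-case common headroom $H(T,\delta)$ |
|---|---|
| fixed $\delta\in(0,1)$ | $\sim\dfrac T{\log T}$ |
| $\delta=(\log T)^{-c}$, fixed $0<c<1$ | $\sim\Big(1+\log\dfrac1{1-c}\Big)\dfrac T{\log T}$ |
| $0\le\delta\le1/\log T$ | $\asymp\dfrac T{\log T}\log_3T\,\log_4T\cdots$ |

*Proof.* In the first two cases $z=(\log T)^{1-c+o(1)}$, with $c=0$ in the first. Hence $w=\log_3T+\log(1-c)+o(1)$. Now use $J_w(u)=1+u-w$ for $w\le u\le e^w$. In the third case $w=1$, and Lemma 5(c) applies. ∎

## VIII. Client-Level Buffer Rules

A common headroom depends on the largest period in the network. Suppose instead that each client sets $h_n=f(T_n)$. Call the rule $f$ *$\delta$-safe* if it makes every population of load at most $M-\delta$ stall-free. The AP still chooses the phases.

The rule $f(m)=m-1$ is $0$-safe, because a client then has at most $|W|/T_n$ windows inside $W$. Any fixed spare capacity allows a much smaller rule.

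**Theorem 2.** Fix $M\ge1$ and $0<\delta<M$.

(a) For every $\varepsilon>0$ there is a $T_0$ such that the following rule is $\delta$-safe:
$$f(m)=m-1\quad(m<T_0),\qquad f(m)=\lceil(1+\varepsilon)\pi(m)/\delta\rceil\quad(m\ge T_0).$$

(b) Every $\delta$-safe rule has $\max_{m\le T}f(m)\ge(1-o(1))\pi(T)/\delta$ as $T\to\infty$.

(c) Every $0$-safe rule has $\limsup_{m\to\infty}f(m)/m\ge1$.

*Proof.* (a) Take $T_0$ large enough that $f(m)<m$ for all $m$. Clients with periods below $T_0$ receive arbitrary phases. We divide the others into groups and blocks.

For $p\ge17$, let $y_p=\log p/(\log_2p)^2$. *Group $p$* consists of the clients with periods $pd$, where $d\le y_p$. The groups are disjoint, since $y_p<p$. By Lemma 2, group $p$ has phases that are both $(1,y_p/p)$-regular and $(y_p^2,0)$-regular.

Divide the remaining clients into *blocks* with periods in $(x/2,x]$, where $x$ is a power of two. Within a block, Lemma 3 handles the periods with no prime factor above $x/Y$. Any other period $pd$ has $d>y_p$, so its large prime satisfies
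$$\frac{\log x}{2v^2}\le\frac xp\le v^2\log x.$$
These primes occupy $O(\log v)$ dyadic intervals, so their reciprocals sum to $O(\log v/\log x)$. By (5), the clients associated with $p$ have $(\sigma,0)$-regular phases with $\sigma\ll\Phi(x/p)\ll x/(p\sqrt v)$. The whole block therefore has $(\sigma,0)$-regular phases with
$$\sigma\ll\frac{x\log v}{\sqrt v\,\log x}=o(\pi(x)).$$

Round all phases down. To check (1), let $|W|=\ell$. Each client with period below $T_0$ has at most $\ell/T_n$ windows inside $W$. If no other client has such a window, we are done. Otherwise let $x\ge T_0$ be the largest period of a client that does. Then
$$\pi(x)\le\delta\ell/(1+\varepsilon).$$

It suffices to count the deadlines in $W$ of the groups $p\le x$ and the blocks with upper endpoint below $2x$. Their excess over load times $\ell$ has three parts.

- The blocks contribute $o(\pi(x))$.
- The groups with $p\le x/\log^3x$ contribute at most $\sum y_p^2=o(\pi(x))$.
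- The other groups contribute at most $\pi(x)+\ell\sum y_p/p=\pi(x)+O(\ell/v)$. Here we use that $\sum1/p\ll v/\log x$ over $x/\log^3x<p\le x$.

So $W$ contains at most
$$(M-\delta)\ell+\frac{\delta\ell}{1+\varepsilon}+o(\ell)$$
windows. The error term is uniform over populations as $x\to\infty$. For large $T_0$ the total is at most $M\ell$, and Lemma 1 applies.

(b) Fix a large $Q$. Take clients of period $Q$ with total load in $[M-\delta-1/Q,M-\delta)$. Add one client for each prime in $(T/\log T,T]$. The added load tends to zero, so the population is admissible for large $T$.

By the CRT, the prime clients share a deadline. Let $W$ end at this deadline and have length $\ell=1+\max_{m\le T}f(m)$. Condition (1) gives
$$(1-o(1))\pi(T)+(M-\delta-1/Q)\ell-O_Q(1)\le M\ell.$$
Let $T\to\infty$ and then $Q\to\infty$.

(c) Suppose that $f(m)\le cm$ for all large $m$, where $c<c'<1$. Take one client for each of the $k\asymp T/\log T$ primes in $(c'T,T]$. Fill the load to within $1/Q$ of $M$ with clients of period $Q=\lfloor\sqrt T\rfloor$.

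Let $W$ consist of $\ell=\lfloor cT\rfloor+1$ slots ending at a common deadline of the prime clients. Each client of period $Q$ has at least $\ell/Q-2$ windows in $W$. Condition (1) gives
$$k+\Big(M-\frac k{c'T}-\frac1Q\Big)\ell-2MQ\le M\ell.$$
Thus $k(1-c/c')=O(\sqrt T)$, a contradiction. ∎

## IX. Extensions

### A. Uncoordinated Start Times

Return to one channel and a common headroom, at a fixed load $\rho$. Synchronized clients can need headroom $\lfloor\rho T\rfloor-1$, while optimally staggered clients need about $T/\log T$. We now let each client choose its phase at random. In this subsection $v=\log\log T$.

**Theorem 3.** Let $M=1$ and fix $\rho\in(0,1)$. Let $\theta>0$ solve $\rho(e^\theta-1)=\theta$, and put
$$S=\frac{2T\log\log T}{\log T}.$$
Suppose that the phases $a_n$ are independent and uniform on $\{0,\dots,T_n-1\}$. For every $\varepsilon\in(0,1)$, as $T\to\infty$:

(a) $\mathbb P(h(a)\le(1+\varepsilon)S/\theta)\to1$, uniformly over populations with periods at most $T$ and load at most $\rho$;

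(b) for some such populations, $\mathbb P(h(a)\ge(1-\varepsilon)S/\theta)\to1$.

*Proof.* (a) In a set $I$ of consecutive slots, the deadline count $X$ of client $n$ has mean $\nu=|I|/T_n$. It takes only the values $\lfloor\nu\rfloor$ and $\lfloor\nu\rfloor+1$, so $\mathbb Ee^{\theta X}\le e^{\nu(e^\theta-1)}$. By independence,
$$\mathbb P(A(I)-|I|>b)\le e^{-\theta b}.\tag{6}$$

We next show that there are few essentially different positions for $I$. Let $\Delta=\lceil T/\log T\rceil$. Let $L_0$ be the least common multiple of the integers up to $T$ with no prime factor above $\Delta$. Then $\log L_0\le\pi(\Delta)\log T\ll\Delta$. For $\Delta<p\le T$, let $L_p=\operatorname{lcm}(1,\dots,\lfloor T/p\rfloor)$.

The *type* of an integer $t$ consists of $t\bmod L_0$ and all the numbers $\lfloor(t\bmod pL_p)/\Delta\rfloor$. The entry for $p$ takes at most $2L_p\log T$ values. With $\Lambda$ the von Mangoldt function, the logarithm of the number of types is at most
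$$O(\Delta)+\pi(T)\log(2\log T)+\sum_{k\le\log T}\Lambda(k)\,\pi(T/k)=(1+o(1))S.$$

If $t$ and $t'$ have the same type, then $t-t'$ is within $\Delta$ of a multiple of each period. Consequently,
$$A([t,t+\ell))\le A([t'-\Delta,t'+\ell+\Delta)).$$
Only $\ell\le T/(1-\rho)$ matters, because $A(I)\le\rho|I|+N$ and $N\le T$. Apply (6) to one representative of each type and each such $\ell$. We get
$$\mathbb P(h(a)>b+2\Delta)\le e^{(1+o(1))S-\theta b}.$$
Since $\Delta=o(S)$, this proves (a).

(b) We use two families of periods $m\in(T/v,T]$, with weights $s_m$:

- the primes $m=p$, with $s_m=v$;
- the products $m=pq$ with $v<q\le(\log T)/v^3$, with $s_m=\log q$.

By the prime number theorem and Mertens' estimate, each family has total weight $(1+o(1))S/2$. Let $S'\sim S$ be the combined weight, and put
$$\kappa=\theta e^\theta-e^\theta+1>0,\qquad\alpha=\frac{1-\varepsilon/2}\kappa,\qquad\ell=\lceil\alpha S'/\rho\rceil.$$
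Take $k_m=\lfloor\alpha s_mm/\ell\rfloor$ clients of period $m$. The load is at most $\alpha S'/\ell\le\rho$.

Give each period a list of candidate intervals. For $m=p$, use $[j\ell,(j+1)\ell)$ with $0\le j<\lfloor p/\ell\rfloor$. For $m=pq$, use $[jp,jp+\ell)$ with $0\le j<q$; here $p>Tv^2/\log T\ge\ell$ for large $T$. In both cases there are $e^{(1+o(1))s_m}$ candidates, and they are disjoint modulo $m$.

Call a candidate *heavy* if it contains at least $e^\theta\alpha s_m$ deadlines of clients of period $m$. This count is binomial, with success probability $\ell/m=o(1)$ and mean $\alpha s_m-o(1)$. Stirling's formula shows that a candidate is heavy with probability at least $e^{-(\alpha\kappa+o(1))s_m}$.

Since $\alpha\kappa<1$ and $s_m\ge\log v$, the expected number of heavy candidates tends to infinity, uniformly in $m$. The counts are cells of a multinomial vector, so these events are pairwise nonpositively correlated [16]. By Chebyshev's inequality, each period has a heavy candidate with probability $1-o(1)$. By Markov's inequality, with probability tending to one, the periods that have a heavy candidate carry weight $(1-o(1))S$.

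It remains to align one heavy candidate from each of these periods. Let $L$ be the product of all the small primes $q$, so that $L\le4^{(\log T)/v^3}=T^{o(1)}$. For each large prime $p$ in the second family, the CRT gives a $j$ such that $[jp,jp+\ell)$ is heavy modulo $pq$ for all relevant $q$. Let $t_p$ be the multiple of $L$ in $(jp-L,jp]$. For $p$ in the first family, let $t_p$ be the start of its heavy candidate.

The two families use different large primes, since $p<T/v$ in the second. We may therefore choose $t\equiv0\pmod L$ and $t\equiv t_p\pmod p$ for all these $p$. Then $[t,t+\ell+L)$ contains a translate of each chosen candidate by a multiple of its period. Hence
$$h(a)\ge(1-o(1))e^\theta\alpha S-\ell-L=\big(\alpha(e^\theta-1/\rho)-o(1)\big)S.$$
Finally, $e^\theta-1/\rho=\kappa/\theta$. The right side is therefore $(1-\varepsilon/2-o(1))S/\theta$. ∎

### B. Unreliable Channels

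A failed transmission changes the buffer exactly as an idle slot does. The necessity part of Lemma 1 therefore holds on every sample path of every erasure or fading channel. If no phases satisfy (1), every stretch of more than $\prod_n(B_n+1)$ slots contains an outage. The lower bounds in Theorems 1 and 2 thus apply to these channels as well. The upper bounds require reliable links.
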